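# Beyond Additive Noise: A Tight Cube-Root Gap for Structured Matrix-Valued Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The Matrix-Variate Gaussian (MVG) mechanism protects an $m\times n$ query by adding shaped noise calibrated to its Frobenius sensitivity. Its authors ask how known structure in the query could be exploited. We determine how much additive noise can lose when the query value lies in a known compact convex set and error is measured in an arbitrary norm. We consider mechanisms that see only the query value and must protect every pair of admissible values within the sensitivity bound.

For $\epsilon\le1$ and $0<\delta\le\epsilon^2/32$, the largest ratio between the error of the best additive mechanism and that of the best $(\epsilon,\delta)$-private mechanism is $(mn)^{1/3}$, up to powers of $\log(mn/\delta)$. The lower bound holds for every noise distribution and every post-processing, and it survives polylogarithmically many adaptive rounds. The upper bound is attained by post-processing i.i.d. Gaussian noise. For a constructed class of $n\times n$ positive semidefinite matrices, we also prove a gap of at least $n^{1/3}$, up to logarithms, in the spectral norm.

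## 1 Introduction

The most common way to achieve differential privacy [2] is to add noise to the query value. For matrix-valued queries, Chanyaswad, Dytso, Poor and Mittal [1] propose matrix-variate Gaussian noise whose directions are chosen to suit the intended utility. They leave the use of properties such as positive semidefiniteness as future work.

This design can be refined in many ways. One can calibrate the noise exactly, use a non-Gaussian law, choose its directions from earlier noisy releases, or denoise the result using the known structure. All of these refinements access the data only through releases of the form "query value plus noise."

In this work, we find the limit of this family. We describe the structure by a convex set containing the query value, and the utility by a norm. Throughout, $d=mn$ is large, $\epsilon\le1$, $0<\delta\le\epsilon^2/32$, and mechanisms are calibrated to Frobenius sensitivity $1$ (Definition 1). Suppressing powers of $\log(d/\delta)$, we prove the following.

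- There are a convex set and a norm for which every $R$-round additive mechanism, $R\le d^{1/3}$, has error at least $d^{1/3}/(R\epsilon)$. A non-additive mechanism has error $1/\epsilon$ (Theorem 4).
- The exponent $1/3$ is exact. For every compact convex set and every norm, post-processed i.i.d. Gaussian noise is within a factor $d^{1/3}$ of the best mechanism (Theorem 5).
- A gap of at least $n^{1/3}$ already occurs in the spectral norm, on a class of positive semidefinite matrices (Theorem 6).

## 2 Prior Works

### 2.1 Additive Mechanisms

Balle and Wang [4] calibrate the Gaussian mechanism exactly and study denoising. Yang et al. [3] sharpen the privacy condition of the MVG mechanism.

Much is known in favor of additive noise. For linear queries on an unrestricted domain, any mechanism can be made additive with a small loss in privacy [5]. Gaussian noise is nearly optimal for such queries in $\ell_2$ and $\ell_p$ error, $p\ge2$ [6, 7]. Related optimality results hold among unbiased mechanisms [8] and, asymptotically, among spherical noises [9].

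When the query value is constrained, the standard method is to add noise and then project [10]. This is optimal in all Schatten norms for purely private covariance release [11]. Our upper bound borrows from [10] the idea of projecting in one subspace and keeping the noisy value in its complement.

### 2.2 Stability-Based Mechanisms

When $\delta>0$, a sparse histogram can be released by thresholding noisy counts, with error independent of the number of bins [12, 13]. This is impossible under concentrated privacy [14], and hence for Gaussian noise. That separation is the closest predecessor of ours. It is only logarithmic in the dimension of the query, and it does not apply to all additive noise, since bounded noise followed by thresholding also succeeds.

Our mechanism uses the thresholded histogram as a subroutine. Sparse recovery and the Lasso have been used for privacy before [15, 16].

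**Summary.** For Gaussian noise, lower bounds on our examples would follow from Fano's inequality. To our knowledge, the polynomial separation from all additive noise with arbitrary post-processing is new, as is the matching upper bound over all convex sets and norms.

## 3 Background

### 3.1 Structured Matrix-Valued Query

We identify $\mathbb R^{m\times n}$ with $\mathbb R^d$. The query $f$ takes values in a known compact convex set $\mathcal C$, and we scale its Frobenius sensitivity to $1$. We always assume that $d$ exceeds a universal constant, $0<\epsilon\le1$, and $0<\delta\le\epsilon^2/32$.

| Symbol | Meaning |
|---|---|
| $\lvert x\rvert$, $B$ | Euclidean (Frobenius) norm and its unit ball |
| $\lVert x\rVert$, $\lVert x\rVert_*$ | error norm and its dual |
| $\lVert x\rVert_{\mathcal C}$, $h_{\mathcal C}$ | gauge and support function of $\mathcal C$ |
| $G$ | standard Gaussian vector in $\mathbb R^d$ |
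| $\Lambda$ | $\log(d/\delta)$ |
| $\lesssim,\ \asymp$ | comparisons up to universal constants |

*Table 1: Notation.*

### 3.2 $(\epsilon,\delta)$-Differential Privacy

As in [1], a mechanism acts on the query value.

**Definition 1.** A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-private on $\mathcal C$* if
$$\Pr[\mathcal M(x)\in S]\le e^\epsilon\Pr[\mathcal M(x')\in S]+\delta$$
for all measurable $S$ and all $x,x'\in\mathcal C$ with $|x-x'|\le1$. Its *error* is $\sup_{x\in\mathcal C}(\mathbb E\|\mathcal M(x)-x\|^2)^{1/2}$. We write $\mathrm{OPT}$ for the infimum of the error over such mechanisms.

Equivalently, $\mathcal M\circ f$ is differentially private for every $\mathcal C$-valued query $f$ of sensitivity at most $1$.

We use one standard fact [14]. An adaptive composition of $J$ Gaussian mechanisms, each with sensitivity $\Delta$ and variance $\sigma^2$, is
$$\big(\rho+2\sqrt{\rho\log(1/\delta')},\ \delta'\big)\text{-private for all }\delta'\in(0,1),\qquad \rho=\frac{J\Delta^2}{2\sigma^2}.\tag{1}$$

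### 3.3 Relevant Geometric Theorems

Let $a_1,\dots,a_N$ be unit vectors, forming the columns of a matrix $A$. We call this dictionary *$s$-regular* if $\|A_S^TA_S-I\|_{\rm op}\le1/4$ for every set $S$ of at most $2s$ columns.

**Theorem 1 (Restricted isometry [18]).** There is a universal $c_0>0$ with the following property. If $s\log N\le c_0q$, then $N$ independent uniform vectors from $\{\pm q^{-1/2}\}^q$ are $s$-regular with probability at least $1-2e^{-c_0q}$.

**Lemma 1.** If the dictionary is $s$-regular, $t>0$ and $|w|\le\frac23t\sqrt s$, then fewer than $s$ indices satisfy $|\langle a_\nu,w\rangle|\ge t$.

*Proof.* A set $S$ of $s$ such indices would give $st^2\le|A_S^Tw|^2\le\frac54|w|^2<st^2$. ∎

**Theorem 2 (Pisier's $K$-convexity bound, dual form [19, Ch. 2–3]).** For every norm on $\mathbb R^d$ and every $d\times d$ matrix $K$, there is a $d\times d$ matrix $H$ with
$$\operatorname{tr}(H^TK)=(\mathbb E\|KG\|^2)^{1/2},\qquad(\mathbb E\|HG\|_*^2)^{1/2}\lesssim\log d.$$

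**Theorem 3 ($MM^*$ estimate; Bizeul [20, Cor. 1.5]).** Every convex body $\mathcal C\subset\mathbb R^d$ can be translated so that $0$ is an interior point and, for some positive definite $\Gamma$,
$$\mathbb E\|\Gamma G\|_{\mathcal C}=1,\qquad\mathbb E\,h_{\mathcal C}(\Gamma^{-1}G)\lesssim d\log d.$$

The symmetric case is classical [19]. Using the earlier bound $d\log^3d$ of Bizeul and Klartag [21] would change only a logarithmic factor in our results.

## 4 The Limit of Additive Noise

**Definition 2.** An *$R$-round additive mechanism* has fixed budgets $(\epsilon_j,\delta_j)$ with $\sum_j\epsilon_j^2\le\epsilon^2$ and $\sum_j\delta_j\le\delta$. In round $j$, it uses its earlier observations to choose a law for a noise matrix $Z_j$ and side information $U_j$. It draws this pair afresh and observes $(x+Z_j,U_j)$. The chosen law must make this observation $(\epsilon_j,\delta_j)$-private on $\mathcal C$. The output is any randomized function of the observations.

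The noise laws may depend on $\mathcal C$ and on the norm, and they need not have densities or moments. The budget is more generous than basic composition, which only strengthens a lower bound. Every MVG mechanism that is private on $\mathcal C$, followed by any post-processing, is a one-round additive mechanism.

Let $\mathrm{ADD}_R$ be the infimum error of $R$-round additive mechanisms. Let $\mathrm{GAU}$ be the infimum error over post-processings of
$$x+2\epsilon^{-1}\sqrt{\log(1/\delta)}\,G .$$
This release is private by (1), so $\mathrm{OPT}\le\mathrm{ADD}_1\le\mathrm{GAU}$.

**Theorem 4.** There are a symmetric convex body $\mathcal C\subset\mathbb R^d$ and a norm such that
$$\mathrm{OPT}\lesssim\frac{\Lambda^{5/2}}{\epsilon},\qquad\mathrm{ADD}_R\gtrsim\frac{d^{1/3}}{\epsilon R\log d}\quad\text{for all }1\le R\le d^{1/3}.$$

*Proof (outline).* Put $s=\lceil d^{1/3}\rceil$ and $N=\lfloor e^{c_0d/s}\rfloor$. Theorem 1 gives an $s$-regular dictionary of $N$ vectors. We may take it to span $\mathbb R^d$, since this many random sign vectors do so with high probability. Define
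$$\mathcal C=\frac s\epsilon\operatorname{conv}\{\pm a_\nu\}+B,\qquad\|z\|=\max_\nu|\langle a_\nu,z\rangle|.\tag{2}$$

Privacy forces the square root of the noise density to have most of its Fourier mass at frequencies of length $O(\epsilon\sqrt d)$. At such frequencies, translation by $\alpha a_\nu$ is well approximated by multiplication by a low-degree polynomial. The $N$ translates therefore lie near a subspace of dimension much smaller than $N$, and no decoder can reliably identify $\nu$. Appendix A gives the full proof of this lower bound. The bound on $\mathrm{OPT}$ is Proposition 1 in Section 5. ∎

**Theorem 5.** For every compact convex $\mathcal C\subset\mathbb R^d$ and every norm,
$$\mathrm{GAU}\lesssim d^{1/3}\log d\,\sqrt{\log(1/\delta)}\cdot\mathrm{OPT}.$$

*Proof (outline).* Work in units of $1/\epsilon$, ignore logarithms, and split the space at an eigenvalue $\lambda$ of the matrix $\Gamma$ from Theorem 3.

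In the eigenspaces above $\lambda$, the set $\mathcal C$ contains a typical Gaussian vector of scale $\lambda$, which no private mechanism can locate. The raw noise there costs at most $\mathrm{OPT}/\lambda$. In the remaining eigenspaces, $\mathcal C$ has Gaussian width at most $\lambda d$, and projection costs at most $\mathrm{OPT}\sqrt{\lambda d}$. The two costs balance at $\lambda=d^{-1/3}$. Appendix C gives the full proof. ∎

**Corollary 1.** The suprema of $\mathrm{ADD}_1/\mathrm{OPT}$ and $\mathrm{GAU}/\mathrm{OPT}$, over all convex bodies and norms in $\mathbb R^d$, are both $\gtrsim d^{1/3}\Lambda^{-7/2}$ and $\lesssim d^{1/3}\Lambda^{3/2}$.

*Remark 1.* The separation also holds for a single query under the usual replace-one definition of privacy. Let the records lie in $\frac12B$, and let $f$ be the Euclidean projection of their sum onto $\mathcal C$. Its sensitivity is at most $1$. With enough records, every pair $x,x'\in\mathcal C$ with $|x-x'|\le1$ comes from neighboring datasets: let the common records sum to $(x+x')/2$, and let the last record be $\pm(x-x')/2$. So noise that is private for this $f$ is private on $\mathcal C$.

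## 5 A Non-Additive Mechanism

Algorithm 1 finds a sparse representation of the query value before adding any noise. Thresholding the noisy coefficients leaves many small errors, which can align with another dictionary element. Repeating the step with a slightly larger penalty shrinks this leftover geometrically.

Let $\operatorname{clip}_\tau$ truncate each coordinate to $[-\tau,\tau]$, and let $\operatorname{soft}_\tau(v)=v-\operatorname{clip}_\tau(v)$.

> **Algorithm 1: Repeated sparse release**
>
> **Input:** $x\in\mathcal C$, an $s$-regular dictionary $A$, and $\epsilon,\delta$.
>
> 1. Set $J=\lceil\log d\rceil$, $\ \sigma_0=4\epsilon^{-1}\sqrt{J\log(2/\delta)}$, $\ \tau=\sigma_0\sqrt{2\log(32sJ/\delta)}$, and $q_0=0\in\mathbb R^N$.
> 2. For $j=1,\dots,J$, with $t_j=(14+2j)\tau$:
>    - Let $p_j$ minimize $\frac12|x-Aq_{j-1}-Ap|^2+t_j\|p\|_1$ over $p$.
>    - Draw $\zeta_j\sim\mathcal N(0,\sigma_0^2I_N)$ and set $\hat p_j=\operatorname{soft}_\tau(p_j+\operatorname{clip}_\tau\zeta_j)$.
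>    - Set $q_j=q_{j-1}+\hat p_j$.
>
> **Output:** $Aq_J$.

**Proposition 1.** Let the dictionary be $s$-regular with $s\le d$, and let $\mathcal C\subseteq\frac s\epsilon\operatorname{conv}\{\pm a_\nu\}+B$. Then Algorithm 1 is $(\epsilon,\delta)$-private on $\mathcal C$, and every run satisfies
$$\|A^T(x-Aq_J)\|_\infty\lesssim\tau J\lesssim\Lambda^{5/2}/\epsilon,\qquad\|q_J\|_1\le3\tau s.$$

The proof is in Appendix B.

## 6 Covariance Queries in the Spectral Norm

The norm in (2) was designed for the separation. A polynomial gap also occurs in the spectral norm, for weighted covariance matrices of records from a known list plus a bounded positive semidefinite term.

**Theorem 6.** Let $m=n$ and $s=\lceil n^{1/3}\rceil$. There are unit vectors $u_1,\dots,u_N\in\mathbb R^n$ such that, on the class of positive semidefinite matrices
$$\mathcal C=\Big\{\sum_\nu p_\nu u_\nu u_\nu^T+I+V:\ p\ge0,\ \|p\|_1\le s/\epsilon,\ V=V^T,\ |V|\le1\Big\},$$
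the errors in the spectral norm satisfy
$$\mathrm{OPT}\lesssim\frac{\Lambda^{5/2}}\epsilon,\qquad\mathrm{ADD}_1\gtrsim\frac{n^{1/3}}{\epsilon\sqrt{\log n}}.$$

The proof is in Appendix D.

## 7 Discussion and Future Works

**Calibration.** Our lower bounds concern noise that protects every pair of admissible values within the Frobenius sensitivity, as in [1]. They do not cover noise tailored to a smaller set of differences produced by a particular query.

**Computation.** The dictionary in Theorem 4 has $\exp(\Theta(d^{2/3}))$ elements. We do not claim that Algorithm 1, or the estimator in Theorem 5, runs in time polynomial in $d$.

**Remaining gaps.** We have not determined the logarithmic factors in Corollary 1. We also do not know whether $n^{1/3}$ is the largest possible gap for the spectral norm.

## 8 Conclusion

For convex structure and Frobenius calibration, in the stated range of $(\epsilon,\delta)$, the best additive noise with the best post-processing can lose a factor $(mn)^{1/3}$, up to logarithms, and never loses more. Post-processed i.i.d. Gaussian noise already meets this guarantee, so reshaping the noise cannot improve the worst-case exponent.

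## Appendix A. Full Proof of the Lower Bound in Theorem 4

### A.1 Private noise has low frequencies

Suppose $\mathcal C$ contains a ball of radius $1$. Fix round $j$ and the history before it, and write $(Z,U)$ for the chosen pair. For $|v|\le1$, the laws of $(Z,U)$ and $(Z+v,U)$ satisfy the $(\epsilon_j,\delta_j)$ privacy inequality in both directions.

Take as reference measure the product of Lebesgue measure and the law of $U$. Let $g(y,u)$ be the density of the absolutely continuous part of the law of $(Z,U)$. Put $\psi=\sqrt g$ and $\psi_v(y,u)=\psi(y-v,u)$. Let $\hat\psi$ be the unitary Fourier transform in $y$, so that $\hat\psi_v=e^{-i\langle\omega,v\rangle}\hat\psi$. Define
$$\mu(d\omega)=\mathbb E_U|\hat\psi(\omega,U)|^2\,d\omega,\qquad W=8\epsilon\sqrt d.$$
The measure $\mu$ has mass at most $1$.

**Lemma 2.** The singular part of the law of $(Z,U)$ has mass at most $\delta_j$, and
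$$\mu\{|\omega|>W\}\le\kappa_j:=\frac{\epsilon_j^2/4+2\delta_j}{0.99\,\epsilon^2}.$$
Moreover, $\sum_j(\delta_j+2\kappa_j)\le2/3$.

*Proof.* Let $S$ be a null set carrying the singular part. By Fubini's theorem, $\Pr[(Z+v,U)\in S]=0$ for almost every $v\in B$. Privacy then gives $\Pr[(Z,U)\in S]\le\delta_j$.

For numbers $a\ge b\ge0$,
$$(\sqrt a-\sqrt b)^2\le\frac{\epsilon_j^2}8(a+b)+(a-e^{\epsilon_j}b)_+.$$
When $a\le e^{\epsilon_j}b$, this follows from $2\sqrt{ab}\ge(a+b)/\cosh(\epsilon_j/2)\ge(a+b)(1-\epsilon_j^2/8)$. For larger $a$, it follows because the left side has derivative at most $1$ in $a$.

Let $|v|\le1$. Apply privacy to the set $\{\psi^2>e^{\epsilon_j}\psi_v^2\}$, with a null set carrying both singular parts removed. This gives $\int(\psi^2-e^{\epsilon_j}\psi_v^2)_+\le\delta_j$, and the same holds with the roles exchanged. Hence
$$\|\psi-\psi_v\|_2^2\le h:=\epsilon_j^2/4+2\delta_j.$$
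For arbitrary $v$, Plancherel's theorem and the triangle inequality give
$$2\int(1-\cos\langle\omega,v\rangle)\,d\mu=\|\psi-\psi_v\|_2^2\le\lceil|v|\rceil^2h\le(1+4|v|^2)h.$$
Averaging over $v\sim\mathcal N(0,I/(4d))$ yields $\int(1-e^{-|\omega|^2/(8d)})\,d\mu\le h$. For $|\omega|>W$, the integrand is at least $1-e^{-8\epsilon^2}\ge0.99\epsilon^2$. This proves the bound on $\mu$.

Finally, $\sum_j(\delta_j+2\kappa_j)\le\frac1{32}+\frac2{0.99}\big(\frac14+\frac1{16}\big)<\frac23$. ∎

The next lemma is a classical form of the dimension bound for decoding quantum states [17].

**Lemma 3.** Let $\mathcal V$ be a subspace of complex $L^2$ of dimension at most $M$. There is a measure $Q$ of mass at most $2M$ with the following property. For every $x$, the law of $(x+Z,U)$ is the sum of a measure dominated by $Q$ and a measure of mass at most $\delta_j+2\operatorname{dist}(\psi_x,\mathcal V)^2$.

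*Proof.* Let $(\phi_i)$ be an orthonormal basis of $\mathcal V$, and give $Q$ the density $2\sum_i|\phi_i|^2$. The projection $\phi$ of $\psi_x$ onto $\mathcal V$ has norm at most $1$. So $|\phi|^2\le\sum_i|\phi_i|^2$ pointwise, by Cauchy–Schwarz. Now use $\psi_x^2\le2|\phi|^2+2|\psi_x-\phi|^2$, and add the singular part. ∎

### A.2 The translates lie near a small subspace

Take the instance (2), and set
$$D=\Big\lfloor\frac{\log N}{4R\log d}\Big\rfloor,\qquad b=\frac{2W}{\sqrt s},\qquad\alpha=\frac D{8b},\qquad x_\nu=\alpha a_\nu.$$
Since $\log N\asymp d^{2/3}$ and $R\le d^{1/3}$, we have $D\gtrsim d^{1/3}/\log d$ and
$$\alpha\asymp\frac{d^{1/3}}{\epsilon R\log d}.$$
In particular $\alpha\le s/\epsilon$, so $x_\nu\in\mathcal C$.

Let $P$ be the Taylor polynomial of $e^{-it}$ of degree $D-1$, so that $|e^{-it}-P(t)|\le(e|t|/D)^D$ for real $t$. For $|\omega|\le W$ and $t=\langle\omega,x_\nu\rangle$, this error is

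- at most $e^{-D}$ if $|\langle\omega,a_\nu\rangle|<b$, because then $|t|\le D/8$;
- at most $s^{D/2}e^{-D}$ in every case, because $|t|\le\alpha W\le\sqrt s\,D/8$.

Put
$$m_\nu=\mu\{\omega:|\omega|\le W,\ |\langle\omega,a_\nu\rangle|\ge b\}.$$
By Lemma 1, each $\omega$ is counted fewer than $s$ times, so $\sum_\nu m_\nu\le s$. Call $\nu$ *exceptional* if $m_\nu>s^{-D}$. There are at most $s^{D+1}$ exceptional indices.

Let $\mathcal V$ be spanned by two families. The first consists of the functions $\psi_{x_\nu}$ for exceptional $\nu$. The second consists of the functions whose Fourier transform is $\mathbf 1_{|\omega|\le W}\hat\psi$ times a monomial in $\omega$ of degree below $D$. Then
$$2\dim\mathcal V\le2\big(s^{D+1}+(d+1)^D\big)\le d^{2D}.$$
For a non-exceptional $\nu$, approximate $\hat\psi_{x_\nu}$ by $\mathbf 1_{|\omega|\le W}P(\langle\omega,x_\nu\rangle)\hat\psi$. This gives
$$\operatorname{dist}(\psi_{x_\nu},\mathcal V)^2\le\kappa_j+e^{-2D}+m_\nu s^De^{-2D}\le\kappa_j+2e^{-2D}.$$
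For an exceptional $\nu$, the distance is zero.

### A.3 Decoding fails

By Lemma 3, each round and history has a measure $Q_j$ of mass at most $d^{2D}$ that does not depend on $\nu$. For every $\nu$, it dominates the law of the next observation once mass at most $\delta_j+2\kappa_j+4e^{-2D}$ is removed.

Compose the kernels $Q_j$ over the $R$ rounds. The result is a measure $Q$ on transcripts, of mass at most $d^{2DR}\le\sqrt N$. For every $\nu$, it dominates the transcript law under $x_\nu$ once mass at most $\frac23+4Re^{-2D}$ is removed. Therefore any decoder identifies a uniformly random $\nu$ with probability at most
$$\frac23+4Re^{-2D}+\frac{\sqrt N}N\le\frac34.$$

Regularity gives $|\langle a_\nu,a_{\nu'}\rangle|\le1/4$, so $\|x_\nu-x_{\nu'}\|\ge3\alpha/4$ for $\nu\ne\nu'$. Apply the decoding bound to the rule that rounds the output to the nearest $x_\nu$. For some $\nu$, the output is at distance at least $3\alpha/8$ from $x_\nu$ with probability at least $1/4$. Thus $\mathrm{ADD}_R\ge3\alpha/16$. ∎

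## Appendix B. Full Proof of Proposition 1

Put $w_j=x-Aq_{j-1}-Ap_j$ and $z_j=p_j-\hat p_j$, so that
$$x-Aq_j=w_j+Az_j.$$
The optimality conditions for $p_j$ say that $\|A^Tw_j\|_\infty\le t_j$, and that $\langle a_\nu,w_j\rangle=t_j\operatorname{sign}(p_{j,\nu})$ on the support of $p_j$. It follows that $w_j$ is the Euclidean projection of $x-Aq_{j-1}$ onto the convex set $\{w:\|A^Tw\|_\infty\le t_j\}$, which contains $0$.

Each $\hat p_{j,\nu}$ lies between $0$ and $p_{j,\nu}$, and within $2\tau$ of $p_{j,\nu}$. Hence
$$|z_{j,\nu}|\le\min\{2\tau,|p_{j,\nu}|\}.\tag{3}$$
Since $t_j\ge16\tau$, Lemma 1 and regularity show that
$$|w_j|\le10\tau\sqrt s\ \Longrightarrow\ p_j\text{ is unique and has fewer than }s\text{ nonzero entries}.\tag{4}$$

### B.1 Accuracy

We show by induction that every run satisfies
$$|w_j|\le9\tau\sqrt s,\qquad|z_j|\le2\tau\sqrt s\,3^{1-j}.\tag{5}$$

Write $x=Ap^*+v$ with $\|p^*\|_1\le s/\epsilon\le\tau s$ and $|v|\le1$. The projection property gives
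$$|w_1|^2\le\langle w_1,x\rangle\le16\tau^2s+|w_1|,$$
so $|w_1|\le5\tau\sqrt s$. Then (3) and (4) give the bound on $z_1$.

Suppose (5) holds up to $j$. Projection gives $|w_{i+1}|\le|w_i|+|Az_i|$ for each $i$, so
$$|w_{j+1}|\le\big(5+3\sqrt{5/4}\big)\tau\sqrt s\le9\tau\sqrt s.$$
Thus $p=p_{j+1}$ and $z_j$ both have fewer than $s$ nonzero entries. By optimality, regularity and (3),
$$\begin{aligned}
t_{j+1}\|p\|_1=\langle Ap,w_{j+1}\rangle&=\langle Ap,w_j\rangle+\langle Ap,Az_j\rangle-|Ap|^2\\
&\le(t_j+2\tau)\|p\|_1+\tfrac14|p||z_j|-\tfrac34|p|^2.
\end{aligned}$$
Since $t_{j+1}=t_j+2\tau$, we get $|z_{j+1}|\le|p_{j+1}|\le|z_j|/3$. This proves (5).

As $3^J\ge d\ge s$, it follows that $\|A^T(x-Aq_J)\|_\infty\le t_J+|Az_J|\lesssim\tau J$.

Comparing the first objective at $p_1$ and at $p^*$ gives $\|p_1\|_1\le2\tau s$. Also $\sum_{j\ge2}\|p_j\|_1\le\sqrt s\sum_{j\ge1}|z_j|/3\le\tau s$. Therefore $\|q_J\|_1\le3\tau s$.

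### B.2 Privacy

Fix $x,x'\in\mathcal C$ with $|x-x'|\le1$. Given a history $(\hat p_1,\dots,\hat p_{j-1})$, let $w_j,p_j$ and $w_j',p_j'$ be the quantities computed from $x$ and from $x'$. Call the history *good* if $|w_j|,|w_j'|\le10\tau\sqrt s$. Projections are $1$-Lipschitz, so by (5) every history that the algorithm produces on either input is good.

At a good history, (4) shows that the union $S$ of the supports of $p_j$ and $p_j'$ has at most $2s$ elements. The map $y\mapsto y-\operatorname{Proj}(y)$ is also $1$-Lipschitz. Hence $|A(p_j-p_j')|\le1$, and regularity gives $|p_j-p_j'|^2\le4/3$.

Define an auxiliary algorithm on these two inputs. At a good history, it adds the unclipped noise $\zeta_j$ on $S$, applies $\operatorname{soft}_\tau$, and returns zero outside $S$. At any other history, it stops. The set $S$ depends only on the history and the fixed pair. So this is an adaptive composition of post-processed Gaussian mechanisms, with
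$$\rho\le\frac{2J}{3\sigma_0^2}=\frac{\epsilon^2}{24\log(2/\delta)}.$$
By (1), its two output laws satisfy the $(\epsilon,\delta/2)$ privacy inequality.

On either input, the auxiliary and real algorithms agree unless one of the at most $2sJ$ noise coordinates used exceeds $\tau$ in absolute value. This has probability at most $4sJe^{-\tau^2/(2\sigma_0^2)}=\delta/8$. The real algorithm therefore satisfies the privacy inequality with additive term $\delta/2+(1+e^\epsilon)\delta/8\le\delta$. ∎

## Appendix C. Full Proof of Theorem 5

We use three standard facts [22].

- **(a)** If $K_1K_1^T\preceq K_2K_2^T$, then $\mathbb E\varphi(K_1G)\le\mathbb E\varphi(K_2G)$ for convex $\varphi$.
- **(b)** For independent signs $\xi_i$, the $L^1$ and $L^2$ norms of $\|\sum\xi_iv_i\|$ are at most $\sqrt{\pi/2}$ times those of $\|\sum G_iv_i\|$.
- **(c)** For both kinds of sums, the $L^k$ norm is $\lesssim\sqrt k$ times the $L^1$ norm (Kahane's inequality). In particular, their norms have sub-Gaussian tails.

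### C.1 Reductions

We may assume that $\mathcal C$ has interior. Otherwise, replace it by $\mathcal C+\eta B$, extend each mechanism by first projecting onto $\mathcal C$, and let $\eta\to0$.

Fix a private mechanism $\mathcal M$ with error $r$. At inputs within distance $1$, its laws have total variation distance at most
$$\frac{e^\epsilon-1+2\delta}{e^\epsilon+1}\le\frac\epsilon2+\delta.$$
Take $\lfloor1/\epsilon\rfloor$ steps along a segment. This shows that the total variation distance is at most $2/3$ for inputs within distance $1/(2\epsilon)$.

Rescale so that $1/(2\epsilon)$ is the unit of Euclidean length. Then
$$\operatorname{TV}(\mathcal M(x),\mathcal M(x'))\le2/3\quad\text{for }x,x'\in\mathcal C,\ |x-x'|\le1,\tag{6}$$
and the Gaussian release is $Y=x+\sigma G$ with $\sigma=4\sqrt{\log(1/\delta)}$.

The two laws in (6) overlap in mass at least $1/3$, so $\|x-x'\|\le6r$. Subdividing a segment gives $\|z\|\le6r(1+|z|)$ for $z\in\mathcal C-\mathcal C$. By homogeneity,
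$$\|z\|\le6r\big(\|z\|_{\mathcal C-\mathcal C}+|z|\big)\quad\text{for all }z\in\mathbb R^d.\tag{7}$$

Translate $\mathcal C$ and choose $\Gamma$ as in Theorem 3. Let $K$ be obtained from $\Gamma$ by replacing each eigenvalue above $1$ with $1$.

### C.2 A lower bound for every mechanism

**Lemma 4.** $\ell:=(\mathbb E\|KG\|^2)^{1/2}\lesssim r\log^2d$.

*Proof.* We combine Assouad's hypercube method with a sequential coupling of Knothe–Rosenblatt type.

Take $H$ from Theorem 2, and a singular value decomposition $H^TK=\sum_i\gamma_iu_iv_i^T$ with orthonormal bases $(u_i)$ and $(v_i)$. Put $h_i=Hu_i$ and $k_i=Kv_i$. Then
$$\langle h_i,k_j\rangle=\gamma_i\mathbf 1_{i=j},\qquad\sum_i\gamma_i\ge\ell,\qquad|k_i|\le1.$$
Let $T=\log d$, let $\xi$ be uniform on $\{\pm1\}^d$, and set
$$X=T^{-1}\sum_i\xi_ik_i,\qquad O=\mathcal M(\operatorname{Proj}_{\mathcal C}X).$$

Flipping one sign moves $X$ by at most $1$. By (6), $\mathbb E\big|\mathbb E[\xi_i\mid O,\xi_{-i}]\big|\le2/3$. By Jensen's inequality, $\beta_i=\mathbb E[\xi_i\mid O,\xi_{<i}]$ also satisfies $\mathbb E|\beta_i|\le2/3$.

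Define $\xi_i'$ from $\xi_i$ using a fresh coin. If $\xi_i\beta_i>0$, flip the sign with probability $|\beta_i|/(1+|\beta_i|)$. Otherwise keep it. Given $O$, $\xi_{<i}$ and the earlier coins, $\xi_i'$ is a fair sign. So $\xi'$ is uniform and independent of $O$, and
$$\mathbb E\,\xi_i\xi_i'=1-\mathbb E|\beta_i|\ge1/3.$$

Let $\tilde X=O$ if $\|O\|\le2\ell$, and $\tilde X=0$ otherwise. By independence, Cauchy–Schwarz, (b) and Theorem 2,
$$\frac\ell{3T}\le\mathbb E\Big\langle\sum_i\xi_i'h_i,\ X-\tilde X\Big\rangle\lesssim\log d\,\big(\mathbb E\|X-\tilde X\|^2\big)^{1/2}.\tag{8}$$

Let $\mathcal E$ be the event that $X\in\mathcal C$ and $\|X\|\le\ell$. By (a) and (b),
$$\mathbb E\|TX\|_{\mathcal C\cap-\mathcal C}\le3,\qquad\mathbb E\|TX\|\le2\ell.$$
By (c), $\Pr[\mathcal E^c]\lesssim e^{-cT^2}$ for a universal $c>0$.

On $\mathcal E$ we have $\|X-\tilde X\|\le\|X-O\|$. Off $\mathcal E$ we use $\|X-\tilde X\|\le\|X\|+2\ell$, whose $L^4$ norm is $\lesssim\ell$. Hence
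$$\big(\mathbb E\|X-\tilde X\|^2\big)^{1/2}\lesssim r+\ell e^{-cT^2/4}.$$
Substitute this into (8). For large $d$ the last term is absorbed, which proves the lemma. ∎

### C.3 The estimator

Let $\lambda=d^{-1/3}\log d\le1$. Let $\Pi$ be the projection onto the eigenspaces of $\Gamma$ with eigenvalue at least $\lambda$, and let $\Pi'=I-\Pi$. Then
$$\lambda^2\Pi\preceq K^2,\qquad\Pi'\preceq\lambda^2\Gamma^{-2}.$$

Define the norm $\|z\|_0=\|z\|+6r\|z\|_{\mathcal C-\mathcal C}$. Lemma 4, Theorem 3, (a) and (c) give
$$\big(\mathbb E\|\Pi G\|_0^2\big)^{1/2}\lesssim r\log^2d/\lambda.\tag{9}$$
For $z\in\mathcal C-\mathcal C$ we have $\|\Pi'z\|_{\mathcal C-\mathcal C}\le1+\|\Pi z\|_{\mathcal C-\mathcal C}$. Applying (7) to $\Pi'z$ therefore gives
$$\|z\|\le6r+\|\Pi z\|_0+6r|\Pi'z|.\tag{10}$$

Let $y$ be the Euclidean projection of $\Pi'Y$ onto $\Pi'\mathcal C$. The projection inequality reads $|y-\Pi'x|^2\le\sigma\langle\Pi'G,y-\Pi'x\rangle$. Taking expectations and using (a),
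$$\mathbb E|y-\Pi'x|^2\le\sigma\,\mathbb Eh_{\mathcal C}(\Pi'G)\le\sigma\lambda\,\mathbb Eh_{\mathcal C}(\Gamma^{-1}G)\lesssim\sigma\lambda d\log d.\tag{11}$$

Output a point $\hat x\in\mathcal C$ minimizing
$$F(x')=\|\Pi(x'-Y)\|_0+6r|\Pi'x'-y|.$$
By (10), $\|\hat x-x\|\le6r+F(\hat x)+F(x)\le6r+2F(x)$. By (9) and (11), the error is
$$\lesssim r\Big(1+\frac{\sigma\log^2d}\lambda+\sqrt{\sigma\lambda d\log d}\Big)\lesssim r\,\sigma\,d^{1/3}\log d.$$
Letting $r$ decrease to $\mathrm{OPT}$ completes the proof. ∎

## Appendix D. Full Proof of Theorem 6

We work in the space of symmetric matrices, whose dimension lies between $n^2/2$ and $n^2$. Any antisymmetric part of the noise becomes side information in Definition 2. We also subtract the known matrix $I$ from the query value.

Let $N=\lfloor e^{c_0n/s}\rfloor$. Draw $\theta_1,\dots,\theta_N$ independently and uniformly from $\{\pm1\}^n$, and put $u_\nu=\theta_\nu/\sqrt n$ and $a_\nu=u_\nu u_\nu^T$. By Theorem 1, the $u_\nu$ are $s$-regular with probability tending to $1$. In that case, for $|S|\le2s$ and $\nu\in S$,
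$$\sum_{\nu'\in S\setminus\{\nu\}}|\langle a_\nu,a_{\nu'}\rangle|=\sum_{\nu'\in S\setminus\{\nu\}}\langle u_\nu,u_{\nu'}\rangle^2\le\frac1{16}.\tag{12}$$
By Gershgorin's theorem, the $a_\nu$ are then $s$-regular too.

### D.1 The non-additive mechanism

Run Algorithm 1 on $x=Ap^*+V$, and put $y=p^*-q_J$. Proposition 1 gives $\|y\|_1\le4\tau s$ and $\|A^TAy\|_\infty\lesssim\tau J$.

Sort the entries of $y$ by decreasing magnitude into blocks $S_0,S_1,\dots$ of size $s$, the last possibly smaller. Then
$$\sum_k\|y_{S_k}\|_\infty\le\|y\|_\infty+\|y\|_1/s\le\|y\|_\infty+4\tau.$$
Apply (12) to each block together with the index of the largest entry. This gives
$$\|A^TAy\|_\infty\ge\|y\|_\infty-\tfrac1{16}\big(\|y\|_\infty+4\tau\big),$$
so $\|y\|_\infty\lesssim\tau J$. Regularity of the $u_\nu$ now gives
$$\|x-Aq_J\|_{\rm op}\le1+\tfrac54\sum_k\|y_{S_k}\|_\infty\lesssim\tau J\lesssim\Lambda^{5/2}/\epsilon.$$

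### D.2 Additive mechanisms

Set
$$D=\Big\lfloor\frac{\log N}{10\log(n+1)}\Big\rfloor,\qquad M=(n+1)^D\le N^{1/10},\qquad\alpha=\frac{\sqrt D}{160\,\epsilon}.$$
Then $\alpha\asymp n^{1/3}/(\epsilon\sqrt{\log n})$, and the points $x_\nu=\alpha a_\nu$ lie in the translated class. We use the notation of Appendix A.1, with $W\le8\epsilon n$.

For symmetric $\omega$ with $|\omega|\le W$, define
$$F_\omega(\theta)=\exp(-i\alpha\,\theta^T\omega\theta/n),\qquad\theta\in\{\pm1\}^n.$$
Let $P_\omega$ be the part of its Walsh expansion of degree at most $D$. It has at most $M$ terms.

The total influence of a function $F$ on the cube is
$$\sum_S|S||\hat F(S)|^2=\tfrac14\sum_i\mathbb E|F(\theta)-F(\theta^{\oplus i})|^2,$$
where $\theta^{\oplus i}$ has its $i$th sign flipped. The quadratic phase has total influence at most $4\alpha^2|\omega|^2/n^2\le D/100$. Since $t\mapsto e^{-it}$ is $1$-Lipschitz, the same bound holds for $F_\omega$. Therefore $\mathbb E_\theta|F_\omega-P_\omega|^2\le1/100$.

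We transfer this bound to the sample, uniformly in $\omega$. By Cauchy–Schwarz and Parseval's identity, $|F_\omega(\theta)-P_\omega(\theta)|^2$ is at most $4M$ and is $8M\alpha$-Lipschitz in $\omega$. The ball $|\omega|\le W$ has a net of spacing $1/(1600M\alpha)$ with $e^{O(n^3)}$ points. At each net point, Hoeffding's inequality bounds the probability of a deviation of $1/200$ by $e^{-\Omega(N^{4/5})}$. So, with probability tending to $1$,
$$\frac1N\sum_\nu|F_\omega(\theta_\nu)-P_\omega(\theta_\nu)|^2\le\frac1{50}\quad\text{for all }|\omega|\le W.\tag{13}$$
Fix a sample that is $s$-regular and satisfies (13). This choice does not depend on the noise.

Given any private noise, let $\mathcal V$ be spanned by the functions with Fourier transforms $\mathbf 1_{|\omega|\le W}\hat F_\omega(S)\hat\psi$, for $|S|\le D$. Its dimension is at most $M$. Since $\hat\psi_{x_\nu}=F_\omega(\theta_\nu)\hat\psi$, Lemma 2 and (13) give
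$$\frac1N\sum_\nu\operatorname{dist}(\psi_{x_\nu},\mathcal V)^2\le\kappa_1+\frac1{50}.$$
By Lemma 3, any decoder identifies a uniformly random $\nu$ with probability at most $\frac23+\frac1{25}+\frac{2M}N\le\frac34$.

Finally, for $\nu\ne\nu'$,
$$\|x_\nu-x_{\nu'}\|_{\rm op}\ge\alpha\big(1-\langle u_\nu,u_{\nu'}\rangle^2\big)\ge\tfrac{15}{16}\alpha.$$
Rounding to the nearest $x_\nu$, as in Appendix A.3, shows that $\mathrm{ADD}_1\gtrsim\alpha$. ∎
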